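\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\mb}{\mathrm{mb}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ah}{h_{\mathrm{anti}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Perfectly balanced maximum cuts in sparse random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The anti-Cheeger cut, the judicious bipartition and the maximum bisection all ask for a large cut with balanced sides. On a general graph, balance costs cut edges. We prove that on the Erd\H{o}s--R\'enyi graph of any fixed average degree $d>1$ it costs none. With high probability, some maximum cut has two sides whose numbers of vertices differ by at most one and whose numbers of internal edges differ by at most one. Hence a single cut solves all three problems, the maximum bisection equals the maxcut exactly, and the anti-Cheeger constant is determined by the maxcut and a parity bit. Earlier comparisons at a general fixed degree had an error of $o(n)$ edges. We also give a polynomial-time algorithm that balances every cut within $\delta n$ edges of the maximum without decreasing its size, where $\delta=\delta(d)>0$.
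\end{abstract}

\noindent\textbf{Keywords.} Anti-Cheeger cut; Maxcut; Maximum bisection; Judicious partition; Random graph

\noindent\textbf{AMS subject classifications.} 05C80; 90C27; 05C85; 82B44

\section{Introduction}

Let $G=(V,E)$ be a graph with $n$ vertices and $m$ edges. For $S\subset V$, let $\cut(S)$ count the edges between $S$ and $S^c$, let $e(S)$ count the edges inside $S$, and let $\vol(S)=\sum_{v\in S}d_v$, where $d_v$ is the degree of $v$. Write $\mc(G)=\max_S\cut(S)$. The anti-Cheeger constant and the normalized maxcut are
\[
\ah(G)=\max_{S\subset V}\frac{\cut(S)}{\max\{\vol(S),\vol(S^c)\}},\qquad h_{\max}(G)=\frac{\mc(G)}{m}.
\]
The identity
\begin{equation}\label{eq:vol}
\max\{\vol(S),\vol(S^c)\}=m+|e(S)-e(S^c)|
\end{equation}
shows that $\ah\le h_{\max}$, with equality exactly when some maximum cut divides its uncut edges evenly. Parity may prevent this. Let $\iota(G)\in\{0,1\}$ be the parity of $m-\mc(G)$. A cut that is not maximum has ratio at most $(\mc(G)-1)/m\le \mc(G)/(m+1)$, so every graph with an edge satisfies
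\begin{equation}\label{eq:upper}
\ah(G)\le\frac{\mc(G)}{m+\iota(G)}.
\end{equation}
The inequality can be strict: for the Petersen graph it reads $11/15\le 12/16$.

Shao and Yang \cite{SY} designed continuous iterative algorithms for the anti-Cheeger cut. They obtained reference values on G-set by searching near good maxcut solutions, and observed that these values reach the best known $h_{\max}$ on eleven of their 27 graphs. Their table contains a sharper pattern. If the best known maxcut is inserted into Eq.~\eqref{eq:upper}, equality holds for those eleven graphs and for six more with $\iota=1$, namely G15, G22, G46, G47, G51 and G52. The data are heuristic, but they suggest that parity is the only obstruction on a sparse random graph.

Two other balanced versions of the maxcut have a longer history. One is the judicious bipartition, which minimizes $\max\{e(S),e(S^c)\}$ \cite{BS}; its worst-case relation to the maxcut was studied in \cite{ABKS}. The other is the maximum bisection $\mb(G)$, the largest cut with $\bigl||S|-|S^c|\bigr|\le1$. On sparse random graphs, Bayati, Gamarnik and Tetali \cite{BGT} proved that $\mc/n$ converges, and Huang \cite{Huang} proved the same for $\mb/n$. Dembo, Montanari and Sen \cite{DMS} showed that the two limits agree up to $o(\sqrt d)$ for large average degree $d$. For random regular graphs of fixed degree, their equality was predicted in \cite{ZB} and posed as a conjecture in \cite{Ban}. Aronow and Lopatto \cite{AL} recently proved it, in the form $\E\,\mc-\E\,\mb=o(n)$, by a doubling argument that also adapts to Erd\H{o}s--R\'enyi graphs. To our knowledge, nothing better than $o(n)$ was known at a general fixed degree in either model. Such an estimate still allows every true maximum cut to be unbalanced by a linear amount.

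In this work we remove the error term for Erd\H{o}s--R\'enyi graphs. Call a cut \emph{perfectly balanced} if
\[
\bigl||S|-|S^c|\bigr|\le1\qquad\text{and}\qquad|e(S)-e(S^c)|\le1.
\]
We prove that for every fixed $d>1$, with high probability (w.h.p.), some maximum cut is perfectly balanced. In particular $\mb=\mc$, and equality holds in Eq.~\eqref{eq:upper} (see Corollary~\ref{cor:main}). More strongly, every cut within $\delta n$ edges of the maximum can be perfectly balanced in polynomial time without loss (see Theorem~\ref{thm:main}).

Since no edge may be lost, the algorithm can only flip sets of vertices that preserve the size of the cut. The small sets of this kind are described by implications between neighboring vertices, as in 2-SAT, and we use them to round a cut to a canonical one. The work lies in showing that the canonical cut is almost balanced. We first prove that, after a slight perturbation, every local difference between two optimal cuts can be produced by small flips (see Theorem~\ref{thm:local}). An interpolation then shows that all nearly optimal cuts have almost the same statistics after rounding (see Theorem~\ref{thm:stat}). Comparing a cut with its complement gives approximate balance, and vertices of degree two and zero make it exact. The value of the maxcut is never needed.

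Section~\ref{sec:alg} gives the algorithm and states the results. The local structure of optimal cuts is established in Section~\ref{sec:local}, and Section~\ref{sec:stat} carries out the interpolation. Section~\ref{sec:balance} completes the proof, and Section~\ref{sec:end} lists what remains open. A counting lemma is proved in Appendix~\ref{app:switch}.

\section{Rebalancing algorithm}\label{sec:alg}

The definitions in this section allow loops and multiple edges. We encode a cut by $x\in\{\pm1\}^V$ with $S=\{v:x_v=1\}$, and call $x_v$ the \emph{spin} of $v$. Let $U(x)$ be the number of uncut edges and $U_*=\min U=m-\mc(G)$. We call $x$ \emph{$\delta$-optimal} if $U(x)\le U_*+\delta n$. Flipping the spins in $A\subset V$ gives $x^A$, at the \emph{cost}
\begin{equation}\label{eq:cost}
c_x(A)=U(x^A)-U(x)=-\sum_{uv\in E:\ u\in A,\ v\notin A}x_ux_v.
\end{equation}
A set of cost zero is \emph{neutral}. A \emph{switch} is a vertex of degree two whose neighbors have opposite spins. Flipping a switch is neutral and moves one uncut edge to the other side.

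The ball $B_r(v)$ consists of the vertices within distance $r$ of $v$ and the edges having an end within distance $r-1$ of $v$. A \emph{local function of radius $R$} is a function $f(v,x)\in[-1,1]$ that depends only on the isomorphism class of the rooted ball $B_R(v)$ with its spins.

Let $\mathcal F\subset\{\pm1\}^V$ be nonempty. A \emph{pattern} of $\mathcal F$ on a vertex set is the restriction of a member of $\mathcal F$ to that set. A vertex is \emph{free} if it takes both spins in $\mathcal F$. A \emph{literal} is a pair $\ell=(v,s)$ with $v$ free and $s=\pm1$. It \emph{holds} in $x$ if $x_v=s$, and its negation is $\bar\ell=(v,-s)$. If $u\ne v$ are adjacent and free, and $(s,s)$ is not a pattern on $\{u,v\}$, then the edge $uv$ \emph{carries the arcs}
\[
(u,s)\to(v,-s)\qquad\text{and}\qquad(v,s)\to(u,-s).
\]
Each arc is an implication respected by all members of $\mathcal F$, and $\ell\to\ell'$ if and only if $\bar\ell'\to\bar\ell$. The \emph{closure} $\cl(\ell)$ is the set of literals reachable from $\ell$, including $\ell$. The \emph{profile} of a free vertex is the ordered pair of closures of its literals. The profile of any other vertex is its spin.

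Now fix an integer $L\ge1$ and a cut $x$. We apply these notions to the family
\[
\mathcal N_L(x)=\{x\}\cup\{x^A:\ A\text{ is connected and neutral},\ |A|\le L\}.
\]
Put $A(\ell)=\{u:(u,-x_u)\in\cl(\ell)\}$. For $K\le L$, a vertex is \emph{$K$-tame} for $x$ if it is not free, or if its literals $\ell,\bar\ell$ satisfy the following conditions.
\begin{description}
\item[(T1)] The closures $\cl(\ell)$ and $\cl(\bar\ell)$ are disjoint, and each has at most $K$ elements.
\item[(T2)] The sets $A(\ell)$ and $A(\bar\ell)$ are neutral.
\item[(T3)] Every edge joining a vertex of these closures to another free vertex carries an arc.
\end{description}
A vertex is \emph{$K$-good} if it and all its neighbors are $K$-tame. The rebalancing algorithm \textbf{RA}$(L)$ takes a cut $x$ and performs four steps.
\begin{description}
\item[Step 1 (local search).] While some set of at most $L$ vertices has negative cost, flip it. Call the result $x$ again.
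\item[Step 2 (rounding).] Give the literals of $\mathcal N_L(x)$ independent uniform weights in $[0,1]$, and let $\theta(\ell)$ be the largest weight in $\cl(\ell)$. \emph{Select} $\ell$ if $\theta(\ell)<\theta(\bar\ell)$. Let $A$ be the union of the sets $A(\ell)$ over the selected literals of $L$-tame vertices, and put $y=x^A$.
\item[Step 3 (edge balance).] Starting from $y$, flip a switch on the side of larger volume as long as there is one and $|e(S)-e(S^c)|\ge2$.
\item[Step 4 (vertex balance).] Redistribute the isolated vertices so as to minimize $\bigl||S|-|S^c|\bigr|$.
\end{description}
The running time is $n^{O(L)}$. The selection rule is a local, randomized form of the 2-SAT rule of Aspvall, Plass and Tarjan \cite{APT}.

\begin{proposition}\label{prop:round}
Apply Step 2 to any cut $x$. Almost surely, each $L$-tame free vertex has exactly one selected literal, and this literal holds in $y$. Vertices that are not free keep their spins. If no set of at most $L$ vertices has negative cost, then $U(y)\le U(x)$.
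\end{proposition}

\begin{proof}
If $\ell$ is selected and $\ell\to\ell'$, then $\theta(\ell')\le\theta(\ell)<\theta(\bar\ell)\le\theta(\bar\ell')$, so $\ell'$ is selected. Hence $(u,-x_u)$ is selected for every $u\in A$. Together with (T1), this gives the assertions about spins.

Suppose that two distinct adjacent vertices $u,v\in A$ have the same spin $s$ in $x$. By (T3) their edge carries an arc. The missing pattern must be $(-s,-s)$, because $x\in\mathcal N_L(x)$. Thus $(u,-s)\to(v,s)$, and both literals of $v$ are selected, which is impossible.

So $x$ cuts every non-loop edge inside $A$. By Eq.~\eqref{eq:cost}, $c_x$ is therefore submodular on the subsets of $A$. For $B\subset A$ and any set $A(\ell)$ in the union,
\[
c_x(B\cup A(\ell))\le c_x(B)+c_x(A(\ell))-c_x(B\cap A(\ell))\le c_x(B),
\]
since $A(\ell)$ is neutral and $|B\cap A(\ell)|\le L$. Adding these sets one at a time gives $c_x(A)\le0$.
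\end{proof}

Thus \textbf{RA}$(L)$ never decreases the size of a cut. From now on $d>1$ is fixed, and $G$ is either the binomial random graph $G(n,p)$ with $np\to d$ or the uniform random graph $G(n,m)$ with $2m/n\to d$.

\begin{theorem}[perfect balance]\label{thm:main}
There are $\delta>0$ and $L$, depending only on $d$, such that w.h.p.\ $G$ has the following property. For every $\delta$-optimal cut $x$, the algorithm \textbf{RA}$(L)$ returns, with probability $1-o(1)$, a perfectly balanced cut with at least as many cut edges as $x$.
\end{theorem}

Applying this to a maximum cut and using Eqs.~\eqref{eq:vol} and \eqref{eq:upper}, we obtain the following.

\begin{corollary}\label{cor:main}
W.h.p.\ $G$ has a perfectly balanced maximum cut, and
\[
\mb(G)=\mc(G),\qquad \ah(G)=\frac{\mc(G)}{m+\iota(G)},\qquad \min_{S}\max\{e(S),e(S^c)\}=\Bigl\lceil\frac{m-\mc(G)}{2}\Bigr\rceil.
\]
\end{corollary}

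The main ingredient concerns the statistics of the rounded cut $y$. For a local function $\phi$ of radius one, define
\[
g_\phi(v,x)=\begin{cases}\E_{\rm weights}\,\phi(v,y),&\text{if $v$ is $L$-good for $x$},\\ 0,&\text{otherwise.}\end{cases}
\]
By Proposition~\ref{prop:round}, at an $L$-good vertex this value depends on $x$ only through the profiles of $v$ and its neighbors. Tameness, and the profile of a tame vertex, can be read from the ball of radius $2L$. Hence $g_\phi$ and the indicator of being $K$-good are local functions of radius $2L+1$.

\begin{theorem}\label{thm:stat}
There are positive numbers $\eps_K\to0$, depending only on $d$, with the following property. For all $K\le L$ and every $\phi$ there is $\delta>0$ such that w.h.p., for all $\delta$-optimal cuts $x,x'$ of $G$,
\begin{enumerate}
\item[(i)] at most $\eps_Kn$ vertices are not $K$-good for $x$;
\item[(ii)] $\bigl|\sum_vg_\phi(v,x)-\sum_vg_\phi(v,x')\bigr|\le\eps_Ln$.
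\end{enumerate}
\end{theorem}

\section{Local structure}\label{sec:local}

In this section and the next we work with the multigraph $\GG_n$ on $V=\{1,\dots,n\}$. It has a Poisson$(dn/2)$ number of edges, each with two independent uniform ends. We use three standard facts.
\begin{description}
\item[(F1)] For fixed $r$, the numbers of vertices and edges of $B_r(v)$ have bounded moments, and $\E|B_r(v)|\le(d+1)^r$. The balls around a fixed number of independent uniform vertices are w.h.p.\ disjoint trees. The empirical distribution of the balls, with or without i.i.d.\ vertex marks, converges in probability to that of the Poisson Galton--Watson tree \cite[Chapter 2]{vdH}. In particular, w.h.p.\ $\sum_v|B_r(v)|^2\le C_rn$. The same holds for $G$.
\item[(F2)] If $m_{uv}$ is the multiplicity of the pair $u\ne v$, then $\E[m_{uv}F(\GG_n)]=\frac dn\E F(\GG_n+uv)$ for every $F\ge0$. This is the Mecke formula \cite{LP}.
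\item[(F3)] For every $\kappa>0$ there is $\alpha>0$ such that w.h.p.\ every subgraph with $1\le k\le\alpha n$ vertices has fewer than $(1+\kappa)k$ edges. Indeed, the union bound for a given $k$ is at most $(C(k/n)^\kappa)^k$.
\end{description}
For any random set $X\subset V$ and an independent uniform vertex $v$, (F1) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:spread}
\Pr(B_r(v)\cap X\ne\emptyset)\le\frac1n\E\sum_{u\in X}|B_r(u)|\le C_r\sqrt{\E|X|/n}.
\end{equation}
So a property that holds w.h.p.\ at a uniform vertex holds w.h.p.\ throughout $B_r(v)$.

\subsection{Perturbed systems}

A \emph{perturbed system} is specified, for $n$ in an infinite set of integers, by a fixed radius $R$, numbers $\gamma_n\to0$ and $\Lambda_n\to\infty$ with $\Lambda_n=o(n)$, and a rule $\Pi$ as below. All the random choices are independent of each other and of $\GG_n$.
\begin{itemize}
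\item A set $Q$ contains each vertex independently with probability $\gamma_n$. The rule computes an integer $\Pi(x)$ from the balls $B_R(u)$, $u\in Q$, the spins of $x$ on them, and possibly some auxiliary randomness.
\item There are two lists of \emph{probes}, called \emph{active} and \emph{passive}, each of length Poisson$(\Lambda_n)$. A probe has a uniform location $z\in V$, a uniform charge $t\in\{-1,0,1\}$, a Poisson$(1)$ radius $r$, and a uniform target $\zeta\in\{\pm1\}^V$.
\end{itemize}
An active probe \emph{requests} the spin $\zeta_u$ at each $u\in B_r(z)$. List all requests as $(u_1,s_1),(u_2,s_2),\dots$, probe by probe, and in increasing order of $u$ within a probe. Let $\Omega$ be the set of minimizers of $U+\Psi$, where
\[
\Psi(x)=\Pi(x)+\sum_{\text{all probes}}\one[x_z=t]+\sum_i2^{-i}\,\one[x_{u_i}\ne s_i].
\]
The last sum is less than one, so it only breaks ties, and it does so lexicographically. In particular, appending requests can only shrink $\Omega$. In this section, patterns, literals and arcs refer to $\Omega$ unless another family is named.

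Let $W$ consist of the probe locations, the balls of the active probes, and the balls $B_R(u)$, $u\in Q$. By (F1), $\E|W|=o(n)$. The function $\Psi$ depends only on the spins in $W$, and is unaffected when an edge with both ends outside $W$ is added or deleted. This has two immediate consequences.
\begin{description}
\item[(P1)] Let $u,v\notin W$. Adding an edge $uv$ replaces $\Omega$ by $\{x\in\Omega:x_u\ne x_v\}$, provided this set is nonempty. Deleting an edge $uv$ replaces $\Omega$ by $\{x\in\Omega:x_u=x_v\}$, provided this set is nonempty.
\item[(P2)] If $x\in\Omega$ and $A\cap W=\emptyset$, then $c_x(A)\ge0$, with equality if and only if $x^A\in\Omega$.
\end{description}

We call several vertex sets \emph{independent} if every choice of one pattern on each of them is realized by a single member of $\Omega$. The next lemma is a zero-temperature analogue of the pinning lemma \cite{Mon,RT}. For Gibbs measures, pinning is known to yield a local Markov property \cite{CP}, and Lemma~\ref{lem:markov} will play that role here.

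\begin{lemma}\label{lem:indep}
Fix $r$, $k$ and charges $t_1,\dots,t_k$. Add to a perturbed system $k$ passive probes with these charges at independent uniform vertices $z_1,\dots,z_k$. Then w.h.p.\ the balls $B_r(z_1),\dots,B_r(z_k)$ are independent.
\end{lemma}

\begin{proof}
We may take the charges to be uniform, since each choice has probability $3^{-k}$. For $2\le j\le k$, let $\mathcal E_j$ be the event that some pattern $\pi$ on the union of the first $j-1$ balls is incompatible with some pattern on the $j$th ball. It suffices to show $\Pr(\mathcal E_j)\to0$.

Let $N$ be the number of patterns on $B_r(z_j)$. Let $N'$ be this number after the first $j-1$ new probes are moved to the end of the active list. Then $1\le N'\le N\le2^{|B_r(z_j)|}$. Adding a constant to a Poisson$(\Lambda_n)$ variable changes its law by $o(1)$ in total variation, so the laws of $N$ and $N'$ differ by $o(1)$. Hence $\E[1/N'-1/N]\to0$. Since $N$ is tight, $\Pr(N'<N)\to0$.

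The radii and targets of passive probes do not affect $\Omega$. On $\mathcal E_j$, the moved probes all have radius $r$ and request the pattern $\pi$ with conditional probability at least $\prod_{i<j}(e\,r!)^{-1}2^{-|B_r(z_i)|}$. In that case $N'<N$. The sizes of the balls are tight, so $\Pr(\mathcal E_j)\to0$.
\end{proof}

A passive probe of charge zero has no effect. Thus the lemma applies in particular to balls around uniform vertices in the original system.

\begin{lemma}\label{lem:markov}
Fix $r$ and let $v$ be uniform. W.h.p.\ $B_r(v)$ is a tree disjoint from $W$, and:
\begin{enumerate}
\item[(a)] every edge of $B_r(v)$ with two free ends carries an arc;
\item[(b)] an assignment of spins to $B_r(v)$ is a pattern if it gives each non-free vertex its spin and respects the arcs carried by the edges of $B_r(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion follows from (F1) and Eq.~\eqref{eq:spread}.

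(a) Suppose that an edge joins distinct free vertices $u,u'\notin W$ and carries no arc. Both $(1,1)$ and $(-1,-1)$ are patterns on it. By (P1), after its deletion $u$ and $u'$ are still free but always have equal spins, so they are not independent. By (F2) and Lemma~\ref{lem:indep}, the expected number of such edges is $\frac dn\cdot o(n^2)=o(n)$. Now use Eq.~\eqref{eq:spread}.

(b) We first show that w.h.p.\ a uniform vertex $u$ has the following Markov property: for each spin $s$ that $u$ takes, the branches of the tree $B_{2r+1}(u)$ at $u$ are independent in the family $\{x\in\Omega:x_u=s\}$.

Condition on $u$ having $k$ edges and no loops. Delete these edges, and put passive probes of charge $s$ at the $k$ former neighbors. If $B_1(u)\cap W=\emptyset$, the new objective on $V\setminus\{u\}$ is the old one with $x_u=s$. Its minimizers are therefore the members of $\{x\in\Omega:x_u=s\}$, with the spin of $u$ ignored. The new graph is $\GG_n$ conditioned on $u$ being isolated, an event of probability tending to $e^{-d}$. The former neighbors are independent of it and of each other, and uniform in $V\setminus\{u\}$. So Lemma~\ref{lem:indep} gives the property for each fixed $k$, which suffices because the degree is tight.

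By Eq.~\eqref{eq:spread}, w.h.p.\ all vertices of $B_r(v)$ have the Markov property. Take an assignment as in (b). Its restriction to each edge is a pattern. This is clear if an end is not free. If both ends are free, then by (a) some $(s,s)$ is missing, so both $(s,-s)$ and $(-s,s)$ occur, and the arcs describe exactly what is missing. Finally, argue by induction on subtrees. A subtree with at least two edges splits at an inner vertex into smaller subtrees, and the Markov property at that vertex combines their patterns.
\end{proof}

\subsection{Length of implications}

The \emph{implication tree} $T(\ell)$ is the rooted tree whose nodes are the directed walks from $\ell$ that never return immediately to the previous vertex. A backtracking step would return to the same literal, so the ends of these walks form $\cl(\ell)$. We call $\ell$ \emph{$M$-deep} if $T(\ell)$ has a node at depth $M$.

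The next proposition is the central estimate. If many literals were deep, adding edges would graft their trees onto each other. This forces repeated branching, which the sparsity of small sets forbids. Counting pivotal locations in this way is an idea from percolation theory \cite{AB,BK}.

\begin{proposition}\label{prop:deep}
In every perturbed system and for every fixed $M\ge1$, w.h.p.\ at most $12M^{-1/3}n$ literals are $M$-deep.
\end{proposition}

\begin{proof}
Define ranks in a rooted tree recursively. Every node has rank at least $0$. A node has rank at least $j+1$ if it has two children, each having a node of rank at least $j$ between $0$ and $2M$ levels below it. By induction, rank at least $j+1$ implies rank at least $j$. A rooted tree is \emph{$j$-rich} if it has a node of rank at least $j$ at depth at most $M$. We use the same word for a node whose subtree is $j$-rich, and for a literal whose implication tree is $j$-rich. A node with two $j$-rich children has rank at least $j+1$.

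\medskip\noindent\emph{Step 1: there are few pivotal triples.}
Fix $j$. A node $z$ of depth at most $M$ and an ordered pair of distinct $j$-rich children form a \emph{pivotal triple} if deleting these two children and their subtrees leaves a tree that is not $(j+1)$-rich. We claim that a tree has at most $12$ pivotal triples.

Such a node $z$ has at most three $j$-rich children, since otherwise two would survive the deletion. It therefore contributes at most six triples. Any two such nodes lie on a common path from the root, since otherwise a deletion at one leaves the other with rank at least $j+1$.

Suppose there are three such nodes $z_1,z_2,z_3$, in order of depth, and perform a pivotal deletion at $z_3$. One $j$-rich child of $z_2$ keeps its whole subtree. So a node of rank at least $j$ survives at most $2M$ levels below the child of $z_1$ that leads to $z_2$. Some other child of $z_1$ is $j$-rich and also keeps its subtree. Thus $z_1$ still has rank at least $j+1$, a contradiction. The claim follows.

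\medskip\noindent\emph{Step 2: grafting.}
Let $q_jn$ be the number of $j$-rich literals, and $b_jn$ the number of literals that are $M$-deep but not $j$-rich. We show that for each fixed $j$, w.h.p.
\begin{equation}\label{eq:graft}
b_{j+1}q_j^2\le200/M.
\end{equation}
A \emph{candidate} consists of a literal $\ell$ counted by $b_{j+1}$, a node of $T(\ell)$ of depth at most $M$ ending at some $(z,s)$, and vertices $w_1,w_2$ such that $(w_1,-s)$ and $(w_2,-s)$ are $j$-rich. At least half of the $j$-rich literals have the same spin, and spins alternate along a directed walk. So the number of candidates is at least
\[
b_{j+1}n\cdot\frac M2\cdot\Bigl(\frac{q_jn}{2}\Bigr)^2=\frac M8\,b_{j+1}q_j^2n^3.
\]

Put $r=(j+2)(2M+1)$. All the properties of trees used in this step are determined by the first $r$ levels. By Lemma~\ref{lem:indep} with $k=4$, a uniform triple $(v,w_1,w_2)$ w.h.p.\ has the following property. Its three $r$-balls are disjoint trees outside $W$, and for all but $o(n)$ vertices $u$, these balls and $B_r(u)$ are disjoint and independent. Call a candidate \emph{regular} if this holds with $v$ the vertex of $\ell$. Count nodes by their end literals. A triple then supports at most $4|B_M(v)|$ candidates, and the lower bound above is affected only by the $o(n)$ vertices $v$ whose $r$-ball is not a tree. So by (F1), keeping only regular candidates loses $o(n^3)$ in expectation.

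For a regular candidate, add the edges $zw_1$ and $zw_2$. By (P1), $\Omega$ becomes
\[
\{x\in\Omega:\ x_{w_1}=x_{w_2}=-x_z\}.
\]
The vertices $z,w_1,w_2$ are free and their balls are independent. Hence the patterns on each of the three balls are unchanged, and so are those on all but $o(n)$ of the balls $B_r(u)$. In particular, $b_{j+1}$ and $q_j$ change by $o(1)$. Up to depth $r$, the new implication tree of $\ell$ is the old one with $T((w_1,-s))$ and $T((w_2,-s))$ attached at $z$. Thus $(z,w_1,w_2)$ is a pivotal triple in it, and the new ball $B_r(v)$ is a tree.

Let $\psi\ge0$ be a continuous function of $(b_{j+1},q_j)\in[0,2]^2$. For each $(\ell,z,w_1,w_2)$, apply (F2) twice to $\psi$ times the indicator that $B_r(v)$ is a tree and $(z,w_1,w_2)$ is pivotal in $T(\ell)$. Sum over all choices. There are at most $2n$ literals, so Step 1 gives
\[
\frac{d^2}{n^2}\Bigl(\frac M8\,n^3\,\E\bigl[\psi\,b_{j+1}q_j^2\bigr]-o(n^3)\Bigr)\le24\,n\,\E\psi.
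\]
The choice $\psi=(d^2Mb_{j+1}q_j^2/8-24)_+$ yields $\E\psi^2\to0$. Since $d>1$, this proves Eq.~\eqref{eq:graft}.

Suppose from now on that at least $an$ literals are $M$-deep, where $a=12M^{-1/3}$. Then $q_0\ge a$ and $q_{j+1}\ge a-b_{j+1}$. If $q_j\ge a/2$, then Eq.~\eqref{eq:graft} gives $b_{j+1}\le800/(Ma^2)\le a/2$. Hence, for any fixed $k$ and outside an event of probability $o(1)$,
\begin{equation}\label{eq:rich}
q_j\ge a/2\qquad\text{for all }j\le k+1.
\end{equation}

\medskip\noindent\emph{Step 3: a small dense subgraph.}
The rank of a non-root node of an implication tree depends only on the last arc of its walk. Let $X_j$ be the set of arcs of rank at least $j$ in this sense. A $(j+1)$-rich literal lies within distance $3M+1$ of the head of an arc in $X_j$. By Eq.~\eqref{eq:rich}, (F1) and Cauchy--Schwarz, $|X_j|\ge\eps n$ for all $j\le k$, where $\eps>0$ depends only on $d$ and $M$. Decrease $\eps$ so that (F3), with $\kappa=1/(24(M+1))$, applies to subgraphs with at most $2\eps(4M+3)n$ vertices.

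The sets $X_j$ decrease, and w.h.p.\ $|X_0|\le3dn$. So some $j<k$ has $|X_j\setminus X_{j+1}|\le3dn/k$. Call a vertex \emph{exceptional} if one of its literals is the head of an arc in $X_j\setminus X_{j+1}$.

Two distinct vertices with literals in the same strongly connected component are not independent. By Lemma~\ref{lem:indep}, w.h.p.\ every such component involves $o(n)$ vertices, and hence contains the heads of $o(n)$ arcs. Add the components one at a time in reverse topological order. This produces a set $Y$ of literals, closed under arcs, for which the set $Z$ of arcs of $X_j$ with head in $Y$ satisfies $\eps n\le|Z|\le2\eps n$.

Each arc of $Z\cap X_{j+1}$ has two non-backtracking continuations with different first steps, each of length between $1$ and $2M+1$ and ending with an arc of $X_j$. Choose two such walks for every such arc. Their last arcs lie in $Z$, because $Y$ is closed. Let $\Gamma$ be the simple graph formed by the edges of all chosen walks, with $n_\Gamma$ vertices and $m_\Gamma$ edges. For large $k$ we have $|Z\cap X_{j+1}|\ge\eps n/2$, and a vertex $u$ receives at most $2|B_1(u)|$ arcs. Thus (F1) and Cauchy--Schwarz give
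\[
c\,\eps^2n\le n_\Gamma\le2\eps(4M+3)n,\qquad c=c(d)>0.
\]

The initial and inner vertices of a chosen walk have degree at least two in $\Gamma$. Its final vertex is exceptional or has degree at least three, since in the non-exceptional case the last arc has two continuations of its own. Call a vertex of $\Gamma$ \emph{special} if it is exceptional or has degree at least three, and let $D$ be the sum of the degrees of the special vertices. Every other vertex has degree two and lies within distance $2M+1$ of a special one. Therefore
\[
n_\Gamma\le(2M+2)D,\qquad D\le3\sum_{u\text{ special}}(\deg_\Gamma u-2)+4\cdot\frac{3dn}{k}=6(m_\Gamma-n_\Gamma)+\frac{12dn}{k}.
\]
If $k$ is large in terms of $d$, $M$ and $\eps$, these give $m_\Gamma\ge(1+\kappa)n_\Gamma$. By (F3), this has probability $o(1)$.
\end{proof}

\subsection{Small flips}

We can now show that a single member of $\Omega$ determines all the others locally.

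\begin{theorem}\label{thm:local}
There are positive numbers $\eps_K\to0$, depending only on $d$, such that the following holds for all $K\le L$ and every perturbed system. With probability at least $1-\eps_K/3-o(1)$, a uniform vertex $v$ is $K$-good for every $x\in\Omega$, and the profiles of $v$ and its neighbors in each $\mathcal N_L(x)$, $x\in\Omega$, equal their profiles in $\Omega$.
\end{theorem}

\begin{proof}
Let $\eps>0$. By Proposition~\ref{prop:deep}, Eq.~\eqref{eq:spread} and (F1), we can choose $M$, then $M'$, then $K_0$, depending only on $d$ and $\eps$, so that with probability at least $1-\eps-o(1)$:
\begin{itemize}
\item no literal in $B_1(v)$ is $M$-deep;
\item no literal in $B=B_{M+1}(v)$ is $M'$-deep;
\item $|B_{M+M'}(v)|\le K_0$.
\end{itemize}
It suffices to prove the conclusion for $L\ge K\ge K_0$, assuming these events and those of Lemma~\ref{lem:markov} with $r=M+M'+L+1$.

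Fix $x\in\Omega$. We claim that $\Omega$ and $\mathcal N_L(x)$ have the same patterns on each vertex and each edge of $B$. A connected set of at most $L$ vertices that meets $B$ avoids $W$. So by (P2), every such pattern of $\mathcal N_L(x)$ is a pattern of $\Omega$.

Conversely, let $x'\in\Omega$ and let $e$ be a vertex or an edge of $B$. Let $C$ be the union of the closures, in $\Omega$, of the literals on $e$ that hold in $x'$. All of $C$ holds in $x'$, so $C$ has at most one literal per vertex. Put $A=\{u:(u,-x_u)\in C\}$. Then $C$ holds in $x^A$, and $x^A$ agrees with $x'$ on $e$. We have $A\subset B_{M+M'}(v)$, so $|A|\le K$. A literal that fails in $x$ is implied only by literals that fail in $x$. Hence $A$ is connected or empty.

The cut $x^A$ respects every arc $\ell\to\ell'$ of $\Omega$. Indeed, suppose that $\ell$ and $\bar\ell'$ both hold in $x^A$. Neither belongs to $C$, since $C$ is closed and holds in $x^A$. Then both hold in $x$, which is impossible. By Lemma~\ref{lem:markov}(b), some $x''\in\Omega$ agrees with $x^A$ on $B_r(v)$. Now $c_{x''}(A)=-c_x(A)$, and both costs are nonnegative by (P2). So $A$ is neutral and $x^A\in\mathcal N_L(x)$. This proves the claim.

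The closures of the literals in $B_1(v)$ lie in $B_M(v)$, so by the claim they are the same for both families. Condition (T1) holds because $B$ is a tree, spins alternate along arcs, and $|B_M(v)|\le K$. Condition (T2) is the neutrality just proved, with $e$ a vertex. Condition (T3) follows from Lemma~\ref{lem:markov}(a) and the claim.
\end{proof}

\section{Local statistics}\label{sec:stat}

Theorem~\ref{thm:local} concerns the exact minimizers of a perturbed problem. The following principle transfers it to all nearly optimal cuts of the original problem.

\begin{proposition}\label{prop:transfer}
Let $f_+,f_-$ be local functions of radius $R\ge1$. Suppose that every perturbed system satisfies, for a uniform vertex $v$,
\begin{equation}\label{eq:hyp}
\limsup_{n\to\infty}\E\Bigl[\max_{x\in\Omega}f_+(v,x)+\max_{x\in\Omega}f_-(v,x)\Bigr]\le b.
\end{equation}
Then for every $\eps>0$ there is $\delta>0$ such that w.h.p.\ all $\delta$-optimal cuts $x,x'$ of $\GG_n$ satisfy
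\[
\sum_vf_+(v,x)+\sum_vf_-(v,x')\le(b+3\eps)n.
\]
\end{proposition}

The idea is to merge two cuts into one that imitates the first at some random vertices and the second at others. Let $Q$ contain each vertex independently with probability $\gamma$, let $\xi_u\in\{+,-\}$ be independent uniform signs, and put
\[
J(x)=\sum_{u\in Q}f_{\xi_u}(u,x).
\]
We write $\E_n$ for expectation when the graph is $\GG_n$. The next lemma uses the interpolation method \cite{GT,FL,BGT}. Treating two copies of the graph differently before merging them is the idea of \cite{AL}.

\begin{lemma}\label{lem:mix}
There is $C=C(d,R)$ such that, for fixed $\eta,\gamma\in(0,1)$,
\[
\E_{2n}\min_x\bigl(U(x)-\eta J(x)\bigr)\le\sum_\pm\E_n\min_x\Bigl(U(x)-\eta\gamma\sum_vf_\pm(v,x)\Bigr)+C\gamma^2n+o(n).
\]
\end{lemma}

\begin{proof}
Expose $Q$ and the balls $B_R(u)$, $u\in Q$. Call a vertex a \emph{port} if its distance from $Q$ is at least $R$. Given the exposure, the remaining edges form a Poisson multigraph on the ports.

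Call $u\in Q$ \emph{clean} if $B_R(u)$ is a tree and no other element of $Q$ lies within distance $2R$. For every other $u\in Q$, delete the edges of its ball and drop its term from $J$. By (F1), this changes the expected minimum by $O(\gamma^2n)+o(n)$. What remains, apart from isolated vertices, is a set of disjoint rooted trees, each carrying a fixed function $-\eta f_\pm$ of its spins, together with uniform random edges on the ports. The ports in a tree are its vertices of depth $R$.

We compare two such reduced systems on $2n$ vertices. System I comes from $\GG_{2n}$ with random signs. System II takes the trees and the port sets $P_1,P_2$ of two independent copies of $\GG_n$, with all signs $+$ in the first copy and all signs $-$ in the second. It has as many unexposed edges as the two copies together, but their ends are uniform in $P_1\cup P_2$.

By (F1), the numbers of ports, of unexposed edges, and of trees of each isomorphism type and sign, all divided by $2n$, have the same limits in probability in both systems. The limit for ports is positive. Match trees of equal type and sign and discard the surplus, whose expected total size is $o(n)$ by the moment bounds. Extend the matching to all but $o(n)$ ports, and couple all but $o(n)$ random edges. Each edge or term affects the minimum by at most one. So the expected minima of the two systems differ by $o(n)$.

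Let $\nu_i$ be uniform on $P_i$ and $\nu=(\nu_1+\nu_2)/2$. At a further cost of $o(n)$, the edges of System II may be drawn from $\nu\otimes\nu$. For any real function $H$ on cuts,
\[
\min_x\bigl(H(x)+\one[x_u=x_v]\bigr)-\min_xH(x)=\int_0^1\one[u\sim_tv]\,dt,
\]
where $u\sim_tv$ means that $x_u=x_v$ whenever $H(x)\le\min H+t$. This is an equivalence relation, and each class $X$ satisfies $\nu(X)^2\le\frac12(\nu_1(X)^2+\nu_2(X)^2)$. Thus redrawing the edges one at a time from $\frac12(\nu_1\otimes\nu_1+\nu_2\otimes\nu_2)$ cannot decrease the expected minimum.

At the end we have the two reduced copies separately, up to $o(n)$ edges. Restoring their deleted edges and terms gives the bound
\[
\sum_\pm\E_n\min_x\Bigl(U(x)-\eta\sum_{u\in Q}f_\pm(u,x)\Bigr)+O(\gamma^2n)+o(n).
\]
Choosing $x$ before $Q$ is revealed can only increase each expectation, and this gives the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
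For $\kappa>0$ put
\[
D_n(\kappa)=\frac1{\kappa n}\sum_\pm\Bigl[U_*-\min_x\Bigl(U(x)-\kappa\sum_vf_\pm(v,x)\Bigr)\Bigr].
\]
It suffices to find $\kappa$ with $\limsup_n\E D_n(\kappa)\le b+\eps$. Indeed, adding an edge $uv$ changes each bracket by at most $2+2\kappa(|B_R(u)|+|B_R(v)|)$. The Poincar\'e inequality for Poisson processes \cite{LP} bounds a variance by the expected squared effect of one added point, integrated against the intensity. It gives $\operatorname{Var}D_n(\kappa)=O(1/n)$, so w.h.p.\ $D_n(\kappa)\le b+2\eps$. The conclusion then holds with $\delta=\kappa\eps/2$.

Suppose that no such $\kappa$ exists. Take $\gamma=\eta^2$ and $\kappa=\eta^3$ in Lemma~\ref{lem:mix}. By \cite{BGT}, the expected maxcut per vertex converges, so $\E_{2n}U_*=2\E_nU_*+o(n)$. Hence, for every small $\eta$, infinitely many $N=2n$ satisfy
\begin{equation}\label{eq:gain}
\E_N\bigl[U_*-\min(U-\eta J)\bigr]\ge\tfrac12\eta\gamma N\,(b+\eps/2).
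\end{equation}
Choose a sequence of such pairs with $\eta\to0$ and $N\ge\eta^{-4}$. Define a perturbed system along it by
\[
\gamma_N=\eta^2,\qquad\Lambda_N=\sqrt{\log(1/\eta)},\qquad\Pi(x)=\lfloor\omega-\eta J(x)\rfloor,
\]
where $\omega$ is uniform in $[0,1]$. Put
\[
H(x)=U(x)+\omega-\eta J(x)+\sum_{\text{all probes}}\one[x_z=t].
\]
Then $\Omega$ is obtained by minimizing $\lfloor H\rfloor$ and breaking ties by the requests. Let $x^*$ minimize $H$ on $\Omega$, with any fixed rule for ties.

We have $H(x^*)\le\min H+1$ and $U(x^*)\ge U_*$. The expected number of probes is $2\Lambda_N=o(\eta\gamma N)$. So Eq.~\eqref{eq:gain} gives $\E J(x^*)\ge\frac12\gamma N(b+\eps/2-o(1))$. For a uniform vertex $v$, let $x^\pm$ be the cut $x^*$ of the system modified by forcing $v\in Q$ and $\xi_v=\pm$. Expanding $\E J(x^*)$ over the vertices, we obtain
\begin{equation}\label{eq:sensitive}
\E\bigl[f_+(v,x^+)+f_-(v,x^-)\bigr]\ge b+\eps/2-o(1).
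\end{equation}

We show that w.h.p.\ both $x^+$ and $x^-$ lie in the unmodified set $\Omega$. Let $k$ be the number of vertices that receive a request. Since $\E k=O(\Lambda_N)$, we have $\eta2^k\to0$ in probability. For each assignment $\pi$ of spins to these vertices, let $\mu(\pi)$ be the minimum of $H$ over the cuts extending $\pi$. The integers $\lfloor\mu(\pi)\rfloor$ and the requests determine an assignment $\pi^*$ such that
\[
\Omega=\{x:\ x\text{ extends }\pi^*,\ \lfloor H(x)\rfloor=\lfloor\mu(\pi^*)\rfloor\}.
\]
With probability at least $1-8\eta2^k$ over $\omega$, every $\mu(\pi)$ is at distance more than $4\eta$ from the integers. The modification at $v$ changes $H$ by at most $2\eta$, uniformly in $x$, and does not change the requests. It therefore preserves all the integers $\lfloor\mu(\pi)\rfloor$, and hence $\pi^*$. So $x^\pm$ minimizes the modified $H$ among the extensions of $\pi^*$, and $H(x^\pm)\le\mu(\pi^*)+4\eta$. It follows that $x^\pm\in\Omega$. Now Eq.~\eqref{eq:sensitive} contradicts Eq.~\eqref{eq:hyp}.
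\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Take $\eps_K$ from Theorem~\ref{thm:local}. For (i), let $f_+$ indicate that $v$ is not $K$-good, and let $f_-=0$. Then Eq.~\eqref{eq:hyp} holds with $b=\eps_K/3$. For (ii), let $f_\pm=\pm g_\phi$. On the event in Theorem~\ref{thm:local} with $K=L$, the function $g_\phi(v,\cdot)$ is constant on $\Omega$. So Eq.~\eqref{eq:hyp} holds with $b=2\eps_L/3$. Proposition~\ref{prop:transfer} gives (i) and (ii) for $\GG_n$, even with the bounds $\frac34\eps_Kn$ and $\frac34\eps_Ln$.

The graphs $G$ and $\GG_n$ can be coupled to differ in $o(n)$ edges w.h.p. Then a $\delta/2$-optimal cut of $G$ is $\delta$-optimal in $\GG_n$. By (F1), all but $o(n)$ balls of radius $2L+1$ are the same in both graphs. The theorem for $G$ follows.
\end{proof}

\section{Perfect balance}\label{sec:balance}

We need one maximum cut with many switches. The proof is in Appendix~\ref{app:switch}.

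\begin{lemma}\label{lem:switch}
There is $c_1=c_1(d)>0$ such that w.h.p.\ some maximum cut $x^\circ$ of $G$ has at least $c_1n$ switches of spin $+1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $K$ with $\eps_K\le c_1/2$, and put
\[
\rho=\frac{c_1}{2}\binom{3K+3}{3}^{-1},\qquad\beta=\frac{\min\{\rho,e^{-d}\}}{10}.
\]
Choose $\Delta\ge1$ so that w.h.p.\ $\sum_v(d_v-\Delta)_+\le\beta n$, and then $L\ge K$ with $3\Delta\eps_L\le\beta$. Consider the four local functions
\[
\phi_1(v,y)=y_v\one[d_v>0],\qquad\phi_2(v,y)=y_v\frac{\min\{d_v,\Delta\}}{\Delta},\qquad\phi_\pm(v,y)=\one[v\text{ is a switch of spin }\pm1].
\]
Let $\delta$ be small enough for Theorem~\ref{thm:stat} to apply to all four, with both pairs of parameters $(K,L)$ and $(L,L)$.

First consider $x^\circ$. By Theorem~\ref{thm:stat}(i), at least $c_1n/2$ of its switches of spin $+1$ are $K$-good. Let $v$ be one of them. At most three literals in $B_1(v)$ fail in $x^\circ$. The closures of their negations contain at most $3K$ literals, all of which hold in $x^\circ$. With probability at least $\binom{3K+3}{3}^{-1}$, each of the former has a larger weight than each of the latter. In that case rounding preserves all spins in $B_1(v)$. Hence $\sum_vg_{\phi_+}(v,x^\circ)\ge\rho n$. The law of the rounding commutes with global negation, so also $\sum_vg_{\phi_-}(v,-x^\circ)\ge\rho n$.

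Now let $x$ be the result of Step 1 on any $\delta$-optimal input. It is still $\delta$-optimal. Apply Theorem~\ref{thm:stat}(ii) with $x'=\pm x^\circ$ for $\phi_\pm$. Apply it with $x'=-x$ for $\phi_1$ and $\phi_2$, which satisfy $g_{\phi_i}(v,-x)=-g_{\phi_i}(v,x)$. We obtain
\[
\sum_vg_{\phi_\pm}(v,x)\ge(\rho-\eps_L)n,\qquad\Bigl|\sum_vg_{\phi_i}(v,x)\Bigr|\le\eps_Ln\quad(i=1,2).
\]

At an $L$-good vertex $v$, the value $\phi(v,y)$ depends only on weights within distance $L$ of $v$. So the sum of these values has variance at most $\sum_v|B_{2L}(v)|=O(n)$, uniformly in $x$. At most $\eps_Ln$ vertices are not $L$-good. By Chebyshev's inequality, with probability $1-o(1)$ over the weights, each of the four sums $\sum_v\phi(v,y)$ is within $2\eps_Ln$ of $\sum_vg_\phi(v,x)$. Then $y$ has at least $9\beta n$ switches of each spin, and
\[
\Bigl|\sum_{v:\,d_v>0}y_v\Bigr|\le\beta n,\qquad2\,|e(S)-e(S^c)|=\Bigl|\sum_vd_vy_v\Bigr|\le2\beta n.
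\]

Each flip in Step 3 lowers $|e(S)-e(S^c)|$ by two and destroys at most three switches on the heavier side. So Step 3 reaches $|e(S)-e(S^c)|\le1$ after at most $\beta n/2$ flips. The spins of the non-isolated vertices then sum to at most $2\beta n$ in absolute value. W.h.p.\ there are $(e^{-d}+o(1))n>2\beta n$ isolated vertices, so Step 4 reaches $\bigl||S|-|S^c|\bigr|\le1$. By Proposition~\ref{prop:round}, no step decreases the size of the cut.
\end{proof}

\begin{remark}
Both values of $\iota(G)$ have probability bounded away from zero, so the parity term in Corollary~\ref{cor:main} cannot be dropped. With probability bounded below, $G$ has no triangle and has linearly many components that are paths on four vertices. Replacing one of them by a triangle and an isolated vertex preserves $m$ and changes $\iota$. Each resulting graph arises in only $O(n)$ ways.
\end{remark}

\section{Conclusion and outlook}\label{sec:end}

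On an Erd\H{o}s--R\'enyi graph of any fixed average degree $d>1$, one cut solves the maxcut, anti-Cheeger, judicious bipartition and maximum bisection problems at once, and it can be reached from any maximum cut in polynomial time. In this model, searching for an anti-Cheeger cut near good maxcut solutions therefore loses nothing.

Our argument gives no effective value of $\delta$ or of the size $n$ at which the conclusion sets in, so it does not certify the values on G-set. We expect that $\iota(G)$ is asymptotically uniform, which would give $\Pr(\ah=h_{\max})\to1/2$, but we have not proved this. The proof also does not cover random regular graphs, where edges cannot be added freely and vertices of degree zero and two are absent. It would be interesting to know whether $\mc-\mb$ stays bounded there.

\appendix
\section{Switches in a maximum cut}\label{app:switch}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
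For fixed $\eps\in(0,1)$, the graph $G(n,(1+\eps)/n)$ has $U_*=\Theta(\eps^3)n$ w.h.p.\ \cite[Theorem 1.1]{GKK}. By monotonicity, w.h.p.\ $U_*(G)\ge c_0n$ for some $c_0=c_0(d)>0$.

Call a path $uabu'$ a \emph{thread} if $d_a=d_b=2$ and $d_u,d_{u'}\ne2$, where $u=u'$ is allowed. Replace each thread by an edge $uu'$, obtaining a multigraph $G^-$. Given the spins of $u$ and $u'$, the least number of uncut edges on the thread is $\one[x_u=x_{u'}]$. Hence $U_*(G^-)=U_*(G)$, and every maximum cut of $G^-$ extends to a maximum cut of $G$.

Call an edge of $G^-$ \emph{plain} if it is not a loop, is parallel to no other edge, and has no end of degree two. Loops and parallel edges come from cycles of length at most six in $G$, so w.h.p.\ there are $o(n)$ of them. Condition on $G^-$ and on the threads that became loops or parallel edges. This determines the number $t$ of other threads, and by (F1) w.h.p.\ $t\ge c_2n$ for some $c_2>0$. Every way of subdividing $t$ plain edges twice, using the $2t$ available vertices, gives a simple graph with the same number of edges and the same conditioned data. So the subdivided edges form a uniform $t$-subset of the plain edges, of which there are w.h.p.\ at most $dn$.

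Choose a maximum cut of $G^-$ as a function of $G^-$, and extend it to a maximum cut of $G$. Of its at least $c_0n$ uncut edges in $G^-$, all but $o(n)$ are plain or have an end of degree two. If linearly many are plain, then Chebyshev's inequality for the hypergeometric law shows that w.h.p.\ linearly many of them are subdivided. In either case the extension has at least $2c_1n$ uncut edges with an end of degree two, for some $c_1=c_1(d)>0$.

In a maximum cut, a vertex of degree two lies on at most one uncut edge, and it is a switch if it lies on one. So there are at least $2c_1n$ switches. After negating the cut if necessary, at least half of them have spin $+1$.
\end{proof}

\end{document}
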